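\documentclass{llncs}

\usepackage{amssymb,amsmath}

\def \Sum {{\sf SUM}}
\def \G {{\cal G}}
\def \Z {{\mathbb{Z}}}

\begin{document}

\title{On Approximate Equilibria in Congestion Games\\ with Altruistic Social Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We ask how close one can get to a pure Nash equilibrium in a congestion game with altruistic social context, where player $i$ minimizes a combination $\sum_j\gamma_{ij}c_j$ of the costs of all players. Bil\`o \cite{B13} proved that exact equilibria exist when the latencies are linear and the matrix $\Gamma=(\gamma_{ij})$ is symmetric and restricted ($0\leq\gamma_{ij}\leq\gamma_{ii}$). We quantify what is lost without each of these three hypotheses. Approximation is measured on the marginal cost of a player, that is, on the part of her objective caused by her presence. For restricted contexts and polynomial latencies of degree $d$ with non-negative coefficients, the best factor that can be guaranteed is exactly $d+1$, hence $2$ in the linear case. The lower bound holds even for load balancing games with identical resources and a boolean matrix. For each fixed rational factor in $[1,d+1)$, deciding existence is NP-complete in load balancing games with non-identical resources. With general strategy sets, symmetric restricted contexts still require a factor $d-O(\log d)$, while symmetric unrestricted ones admit no bounded factor even for linear latencies. If approximation is measured on the whole objective instead, the threshold for restricted contexts is $4/3$ for $d=1$, $8/5$ for $d=2$, and $(1+o(1))d/\ln d$ as $d$ grows.
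\end{abstract}

\section{Introduction}

In a {\em congestion game}, each player selects a set of resources and pays the sum of their latencies, which depend on how many players use them. By the potential argument of Rosenthal \cite{R73}, these games always have a {\em pure Nash equilibrium}. This property is easily lost when the model is enriched. The usual remedy is to settle for {\em approximate} equilibria, in which no player can reduce her cost by more than a factor $\rho$, and to look for the {\em existence threshold} of the model: the least $\rho$ for which such a profile is always available. In this paper we study this threshold for players who care about the costs of other players.

\

\noindent{\bf Motivations and Previous Related Works.} In the model of Anagnostopoulos {\em et al.} \cite{ABKS13}, a matrix $\Gamma=(\gamma_{ij})$, called the {\em social context}, specifies the weight that player $i$ gives to the cost of player $j$. The context is {\em altruistic} when $\Gamma$ is non-negative, and {\em restricted} when, in addition, no one gives more weight to another player than to herself. For linear latencies and restricted contexts, the price of anarchy is $17/3$, as shown by Bil\`o \cite{B13} for pure equilibria and by Rahn and Sch\"afer \cite{RS13} for coarse correlated ones.

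As to existence, Bil\`o \cite{B13}, extending a result of Bil\`o {\em et al.} \cite{BCFG13} on boolean matrices, constructs an exact potential under three hypotheses: $\Gamma$ is symmetric, $\Gamma$ is restricted, and the latencies are linear. He also gives three-player games without equilibria which violate only the first or only the second hypothesis. These examples leave open the possibility that the existence theorem survives with a tiny error. In the asymmetric one, for instance, one of the deviations lowers a cost from $2138$ to $2137$.

Hoefer and Skopalik \cite{HS09} consider players who are equally altruistic towards all the others. They prove that exact equilibria exist for linear latencies, and also for convex latencies in {\em load balancing} games, where each strategy is a single resource. Equilibria may instead be missing in network games with quadratic latencies. In \cite{HS12}, the same authors characterize the potential games which keep an exact potential under every social context of their model, and obtain complexity results for exact equilibria in several classes of games, load balancing included. We are not aware of previous bounds on the existence threshold of congestion games with a social context.

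The corresponding question has been studied for {\em weighted} congestion games with latencies of degree $d$. There, Caragiannis and Fanelli \cite{CF19} prove an upper bound of $d$, while Christodoulou {\em et al.} \cite{CGGPW20} prove a lower bound of $\Omega(\sqrt d/\ln d)$ and show how to turn non-existence into NP-hardness.

With altruistic players, one has to specify the quantity to which the factor $\rho$ applies. The {\em total cost} $\sum_j\gamma_{ij}c_j$ of player $i$ includes what her friends would pay even in her absence. Subtracting this term gives her {\em marginal cost}, which is the form of the perceived costs used by Chen and Kempe \cite{CK08} and by Hoefer and Skopalik \cite{HS09}. The two costs have the same exact equilibria. We mainly use the marginal one, because the total one is sensitive to irrelevant terms: a common friend who sits alone on a very expensive resource makes every profile almost stable, without changing any incentive. We nevertheless treat both.

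\

\noindent{\bf Our Contribution.} We consider polynomial latencies of degree at most $d$ with non-negative coefficients. Our main result is that, for restricted contexts and marginal costs, the existence threshold is exactly $d+1$. A standard argument shows that every social optimum, and every equilibrium of the selfish game, achieves this factor. We prove that no smaller one can be guaranteed, even for load balancing games with identical resources and a boolean matrix. Thus, removing symmetry from the existence theorem of \cite{B13} costs exactly a factor $2$. More generally, if $\Gamma$ has unit diagonal and its other entries lie in $[a,b]$, with $a\geq 0$, the threshold is exactly $\frac{1+bd}{1+ad}$.

To reach $d+1$, our game offers in {\em every} profile a deviation which is almost as profitable as the upper bound allows. Typically, a player leaves a resource crowded with her friends for an almost equally crowded one on which she has none. We obtain this by combining a tree of resources with the digraphs of large girth and strong domination properties that Anbalagan {\em et al.} \cite{AHLNVW15} constructed, from a theorem of Haight \cite{H73}, in their study of bimatrix games.

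We then keep symmetry, allow general strategy sets, and remove each of the other two hypotheses. If the context is not restricted, no bounded factor can be guaranteed, even for linear latencies. If it is restricted but the latencies have degree $d$, the threshold is at least $d-O(\log d)$. Hence symmetry, which gives exact equilibria for $d=1$, is of almost no help for large $d$.

The value $d+1$ is also a computational threshold for restricted contexts. In load balancing games this factor can be achieved in polynomial time, whereas deciding whether a fixed smaller rational factor can be achieved is NP-complete. With general strategy sets, beating $d+1$ by a constant is NP-hard even when an exact equilibrium is known to exist.

Finally, for total costs and restricted contexts, we prove that the threshold is $4/3$ for $d=1$, $8/5$ for $d=2$, and $(1+o(1))d/\ln d$ as $d$ grows. The asymptotic lower bound holds for symmetric boolean matrices.

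\section{Preliminaries}

A congestion game $\G$ consists of a set $[n]=\{1,\ldots,n\}$ of players, a finite set $E$ of resources, a non-empty set $S_i$ of non-empty subsets of $E$ for each player $i$, and a latency function $\ell_e$ for each resource $e$. In a profile $S=(s_1,\ldots,s_n)$, the congestion of $e$ is $n_e(S)=|\{i:e\in s_i\}|$, player $i$ pays $c_i(S)=\sum_{e\in s_i}\ell_e(n_e(S))$, and $\Sum(S)=\sum_i c_i(S)$. A social optimum is a profile minimizing $\Sum$. We write $S_{-i}\diamond t$ for the profile in which $i$ switches to $t$, and $S_{-i}$ for the partial profile in which $i$ uses no resource and pays nothing.

The game has {\em degree $d$}, for an integer $d\geq 1$, if each $\ell_e$ is a polynomial of degree at most $d$ with non-negative coefficients. It is {\em linear} if $d=1$, and a {\em load balancing} game if all strategies are singletons. A {\em dummy} of $e$ is a player whose only strategy is $\{e\}$. We set $\Delta_e(x)=\ell_e(x)-\ell_e(x-1)$. Since $x^k-(x-1)^k\leq kx^{k-1}$, in a game of degree $d$ we have
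\begin{equation}\label{eq-growth}
0\leq (x-1)\Delta_e(x)\leq d\,\ell_e(x)\qquad\textrm{for each }x\geq 1.
\end{equation}

An altruistic social context is a non-negative $n\times n$ matrix $\Gamma=(\gamma_{ij})$. For $0\leq a\leq b$, it is an {\em $[a,b]$-context} if $\gamma_{ii}=1$ and $\gamma_{ij}\in[a,b]$ for all $i\neq j$. With the normalization of \cite{ABKS13,B13}, the {\em restricted} contexts are the $[0,1]$-contexts. A context is {\em boolean} if its entries belong to $\{0,1\}$.

The {\em total cost} of player $i$ in $(\G,\Gamma)$ is $\widehat c_i(S)=\sum_j\gamma_{ij}c_j(S)$. Her {\em marginal cost} is
\begin{equation}\label{eq-marginal}
m_i(S)=\widehat c_i(S)-\widehat c_i(S_{-i})=\sum_{e\in s_i}\Bigg(\gamma_{ii}\,\ell_e(n_e(S))+\Delta_e(n_e(S))\sum_{j\neq i:\,e\in s_j}\gamma_{ij}\Bigg).
\end{equation}
Note that $m_i(S)$ depends only on the users of the resources in $s_i$.

For $\rho\geq 1$, a profile $S$ is a {\em $\rho$-equilibrium} if $m_i(S)\leq\rho\, m_i(S_{-i}\diamond t)$ for every player $i$ and every $t\in S_i$. It is a {\em total $\rho$-equilibrium} if the same inequalities hold for $\widehat c_i$. As $\widehat c_i(S_{-i})$ is non-negative and independent of the strategy of $i$, every $\rho$-equilibrium is a total one, and for $\rho=1$ both notions give the pure Nash equilibria of $(\G,\Gamma)$.

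We use the following result, in which a loop counts as a cycle of length one.

\begin{lemma}[{\cite[Theorem 4.4]{AHLNVW15}}]\label{lem-digraph}
For every positive integer $q$, there is a finite non-empty digraph $H$ such that $H$ has no directed cycle of length at most $q$ and, for every set $W$ of at most $q$ vertices, some vertex has an arc to each vertex of $W$.
\end{lemma}

\section{Existence of Approximate Pure Nash Equilibria}\label{sec-existence}

In this section, we determine the existence threshold of $[a,b]$-contexts. We start with the upper bound, which is a routine comparison with the uniformly altruistic games of \cite{HS09}. For $v\geq 0$, let
$$\ell^v_e(x)=\ell_e(x)+v(x-1)\Delta_e(x).$$

\begin{theorem}\label{thm-upper}
Every congestion game $\G$ of degree $d$ with an $[a,b]$-context has a $\frac{1+bd}{1+ad}$-equilibrium. If the context is restricted, every pure Nash equilibrium of the selfish game $\G$ and every social optimum is a $(d+1)$-equilibrium.
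\end{theorem}
\begin{proof}
Let $\omega=\frac{1+bd}{1+ad}$, and let $\G^v$ be the selfish game with latencies $\ell_e^v$ and costs $c_i^v$. The function $\frac{1+by}{1+ay}$ is non-decreasing in $y\geq 0$, so (\ref{eq-growth}) and (\ref{eq-marginal}) give $c^a_i\leq m_i\leq c_i^b\leq\omega c_i^a$ in every profile.

Write $S'=S_{-i}\diamond t$. If $S$ is an equilibrium of $\G^a$, which exists by \cite{R73}, then $m_i(S)\leq\omega c_i^a(S)\leq\omega c_i^a(S')\leq\omega m_i(S')$. If $S$ is an equilibrium of $\G^b$, then $m_i(S)\leq c_i^b(S)\leq c_i^b(S')\leq\omega m_i(S')$. Finally, $\G^0=\G$, and every social optimum is an equilibrium of $\G^1$ because $c_i^1(S)=\Sum(S)-\Sum(S_{-i})$.\qed
\end{proof}

The profiles in Theorem \ref{thm-upper} do not depend on who cares about whom. Our main result shows that, in the worst case, this information is of no use.

\begin{theorem}\label{thm-main}
Let $d\geq 1$, $0\leq a<b$ and $1\leq\rho<\frac{1+bd}{1+ad}$. There exist a load balancing game $\G$ in which all resources have latency $x^d$, and a context $\Gamma$ with unit diagonal and all other entries in $\{a,b\}$, such that $(\G,\Gamma)$ has no $\rho$-equilibrium.
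\end{theorem}
\begin{proof}
Let $\ell(x)=x^d$. On the positive integers, the functions $\ell$, $\Delta$ and $\ell^v$ are non-decreasing, and $\ell^v(x)/x^d$ tends to $1+vd$. Hence, we can fix integers $Y>X\geq 2$ such that
\begin{align}
\ell^b(x)&>\rho\,\ell^a(x+1)\qquad\textrm{for every integer }x\geq X,\label{eq-step}\\
\ell^a(Y)&>\rho\,\ell^a(X).\label{eq-leaf}
\end{align}
Set $L=Y-X+1$ and $x_j=Y-j$ for $0\leq j\leq L-1$, so that $x_0=Y$ and $x_{L-1}=X$. Let $H$ be the digraph of Lemma \ref{lem-digraph} for $q=LY$, and let $V$ be its vertex set.

\smallskip
\noindent{\em The game.} The resources are the words of length at most $L$ over the alphabet $V$. They form a tree whose root is the empty word and whose leaves are the words of length $L$. For each word $p=p_1\cdots p_L$ there is an {\em active} player, also denoted by $p$, who can choose any prefix of $p$, including the root and the leaf $p$. In addition, each leaf has $Y-1$ dummies.

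Given distinct active players $p$ and $p'$, let $k$ be the first position in which they differ. We set
$$\gamma_{pp'}=\begin{cases}a&\textrm{if $H$ has an arc from $p_k$ to $p'_k$,}\\ b&\textrm{otherwise.}\end{cases}$$
All off-diagonal entries involving a dummy are equal to $a$. Thus, an active player who chooses her leaf has marginal cost exactly $\ell^a(Y)$.

Fix an arbitrary profile $S$. A resource of length $j<L$ is {\em full} if it has at least $x_j$ users in $S$. We shall find a player who can improve by a factor greater than $\rho$.

\smallskip
\noindent{\em A full resource of length $j$ has a user of marginal cost at least $\ell^b(x_j)$.} Let $P_0$ be a set of exactly $x_j\leq q$ of its users. We define non-empty sets $P_0\supseteq P_1\supseteq\cdots\supseteq P_L$ as follows. The $k$-th letters of the players in $P_{k-1}$ form a set of at most $q$ vertices, which induces an acyclic subgraph of $H$. Choose a sink of this subgraph, and let $P_k$ consist of the players in $P_{k-1}$ whose $k$-th letter is that sink.

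The set $P_L$ contains a single player $p$. Any other $p'\in P_0$ belongs to $P_{k-1}\setminus P_k$ for some $k$. Then $p$ and $p'$ first differ in position $k$, and there is no arc from $p_k$ to $p'_k$, so $\gamma_{pp'}=b$. If the resource has $y\geq x_j$ users, it follows that
$$m_p(S)\geq\ell(y)+b(x_j-1)\Delta(y)\geq\ell^b(x_j).$$

\smallskip
\noindent{\em Case 1: the root is full.} One of its users has marginal cost at least $\ell^b(Y)$. By (\ref{eq-step}), this exceeds $\rho\,\ell^a(Y)$, so she improves by more than $\rho$ by moving to her leaf.

\smallskip
\noindent{\em Case 2: the root is not full.} We descend the tree along a path $u_0,u_1,\ldots$ starting at the root. Suppose that $j<L$ and that none of $u_0,\ldots,u_j$ is full. Let $T_j$ be the set of players using one of these resources. All of them are active, and $|T_j|\leq LY=q$. Hence, some $v\in V$ has an arc to the $(j+1)$-th letter of every player in $T_j$. We set $u_{j+1}=u_jv$.

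Since $H$ has no loops, $v$ differs from all these letters. Therefore, each active player $p$ having $u_{j+1}$ as a prefix satisfies the following two properties.
\begin{itemize}
\item[(i)] She does not belong to $T_j$.
\item[(ii)] By moving to $u_j$, she gets a marginal cost of at most $\ell^a(x_j)$.
\end{itemize}
To see (ii), note that every user $p'$ of $u_j$ has prefix $u_j$. So $p$ and $p'$ first differ in position $j+1$, and $\gamma_{pp'}=a$ by the choice of $v$. Moreover, $u_j$ has at most $x_j$ users after the move.

We stop as soon as $u_{j+1}$ is full or is a leaf. If it is full, then, by (\ref{eq-step}), one of its users has marginal cost at least
$$\ell^b(x_{j+1})>\rho\,\ell^a(x_{j+1}+1)=\rho\,\ell^a(x_j).$$
If it is a leaf, then $j=L-1$ and, by (i), the player $p=u_L$ uses none of her proper prefixes. So she is on her leaf and, by (\ref{eq-leaf}), her marginal cost is $\ell^a(Y)>\rho\,\ell^a(x_{L-1})$. In both cases, (ii) shows that the player improves by more than $\rho$ by moving to $u_j$.\qed
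\end{proof}

Taking $a=0$ and $b=1$, we obtain the following.

\begin{corollary}
For games of degree $d$ with restricted altruistic social context, $\rho$-equilibria are guaranteed to exist if and only if $\rho\geq d+1$. The same holds for load balancing games with identical resources and boolean restricted contexts. In particular, the threshold for linear latencies is $2$.
\end{corollary}

It is essential here that players discriminate among the others. If $\gamma_{ii}=1$ and $\gamma_{ij}=\gamma_i\in[0,1]$ for all $j\neq i$, then load balancing games of any degree have exact equilibria \cite{HS09}.

\section{Results for Symmetric Social Contexts}\label{sec-symmetric}

In this section, we keep $\Gamma$ symmetric and examine the other two hypotheses of the existence theorem of \cite{B13}. Theorem 2 of that paper shows that a zero on the diagonal can destroy exact equilibria. In fact, once such zeros are allowed, no approximation survives.

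\begin{theorem}\label{thm-unrestricted}
For every $\rho\geq 1$, there exist a linear congestion game $\G$ and a symmetric boolean matrix $\Gamma$, with some diagonal entries equal to zero, such that $(\G,\Gamma)$ has no $\rho$-equilibrium.
\end{theorem}

We now turn to linearity. For positive integers $h$ and $z$, we define a game ${\cal R}(h,z)$ as follows. Let $s=2h$. There are $s$ active players, whose strategies are labelled by the elements of $\Z_{2s}$: each active player {\em owns} one of the pairs $\{\lambda,\lambda+s\}$. A profile is identified with the set of the $s$ chosen labels. In particular, each {\em interval} $I_t=\{t+1,\ldots,t+s\}$, with $t\in\Z_{2s}$, is a profile.

For each $t\in\Z_{2s}$, there is a resource $e_t$ with latency $\ell(x)=x^d$ and $z$ dummies. It belongs to strategy $\lambda$ if and only if $\lambda\in I_t$. We set $\gamma_{ij}=\gamma_{ji}=1$ whenever $j$ is a dummy of $e_t$ and $i$ owns one of the labels $t+1,\ldots,t+h$. The diagonal entries are $1$ and all other entries are $0$, so the context is symmetric, boolean and restricted.

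Along the cycle of profiles $I_0,I_1,I_2,\ldots$, the friends of the dummies of a resource join it when its congestion is low and leave it when its congestion is high. The next lemma measures the resulting gain.

\begin{lemma}\label{lem-rotation}
Let $\Lambda=\sum_{j=1}^{s}\ell(z+j)$. In ${\cal R}(h,z)$, the owner $i$ of label $t+1$ turns $I_t$ into $I_{t+1}$ by switching strategy, and
\begin{align*}
m_i(I_t)&=\Lambda+z\big(\ell(z+2h)-\ell(z+h)\big),\\
m_i(I_{t+1})&=\Lambda+z\big(\ell(z+h)-\ell(z)\big).
\end{align*}
\end{lemma}
\begin{proof}
By rotational symmetry, assume $t=0$, so that $i$ switches from $1$ to $s+1$. Strategy $1$ consists of the resources $e_{1-j}$ with $j\in[s]$. In $I_0$, the congestion of $e_{1-j}$ is $z+|I_{1-j}\cap I_0|=z+s+1-j$. Strategy $s+1$ consists of the resources $e_{s+1-j}$ with $j\in[s]$. In $I_1$, the congestion of $e_{s+1-j}$ is $z+|I_{s+1-j}\cap I_1|=z+j$. In both cases, $i$ cares about the dummies of the resource exactly when $j\leq h$. By (\ref{eq-marginal}), the two costs are $\Lambda+z\sum_{j=1}^h\Delta(z+s+1-j)$ and $\Lambda+z\sum_{j=1}^h\Delta(z+j)$, and the sums telescope.\qed
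\end{proof}

For $h=1$, all four profiles are intervals. So, by strict convexity, ${\cal R}(1,1)$ has no exact equilibrium for any $d\geq 2$. To approach the upper bound of $d+1$, we need $h$ to be large, and then the profiles which are not intervals have to be ruled out. We do so by adding resources whose cost is negligible on intervals.

\begin{theorem}\label{thm-symmetric}
There is an absolute constant $C$ such that, for every sufficiently large $d$, some congestion game of degree $d$ with a symmetric boolean restricted context has no $(d-C\ln d)$-equilibrium.
\end{theorem}

\section{Complexity of Approximate Pure Nash Equilibria}\label{sec-complexity}

An equilibrium of a selfish load balancing game can be computed in polynomial time \cite{IMNSS05}. By Theorem \ref{thm-upper}, it is a $(d+1)$-equilibrium for every restricted context. We show that the picture changes immediately below this factor. Games are given with explicit strategy sets and rational coefficients.

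\begin{theorem}\label{thm-hard}
Fix an integer $d\geq 1$ and a rational $\rho\in[1,d+1)$, and consider games of degree $d$ with boolean restricted contexts.
\begin{itemize}
\item[(a)] It is NP-complete to decide whether a load balancing game has a $\rho$-equilibrium.
\item[(b)] With general strategy sets, it is NP-hard to distinguish the games having an exact pure Nash equilibrium from those having no $\rho$-equilibrium.
\end{itemize}
\end{theorem}

Both reductions use the game of Theorem \ref{thm-main} as a gadget of constant size. This way of passing from non-existence to hardness follows \cite{CGGPW20,HS09}.

\section{Results for Total Costs}\label{sec-total}

In this section, we measure the approximation on the total cost $\widehat c_i$. Let
$$\tau_d=\max_{x\in\{1,2,\ldots\}}\frac{x^{d+1}}{x^d+(x-1)^{d+1}}.$$

\begin{theorem}\label{thm-total-upper}
In a game $\G$ of degree $d$ with a restricted context, every pure Nash equilibrium of the selfish game is a total $\tau_d$-equilibrium. Moreover, $\tau_1=4/3$, $\tau_2=8/5$ and $\tau_d\leq(1+o(1))d/\ln d$.
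\end{theorem}
\begin{proof}
Let $S$ be an equilibrium of $\G$ and $S'=S_{-i}\diamond t$. Since $m_i(S')\geq c_i(S')\geq c_i(S)$, we have $\widehat c_i(S')\geq c_i(S)+\widehat c_i(S_{-i})$. We compare $\widehat c_i(S)$ with this lower bound, one resource at a time.

A resource outside $s_i$ contributes equally to both. For $e\in s_i$, let $x=n_e(S)$ and $F=\sum_{j\neq i:e\in s_j}\gamma_{ij}\leq x-1$. The two contributions are $(1+F)\ell_e(x)$ and $\ell_e(x)+F\ell_e(x-1)$. The latter is at least $(1+\theta F)\ell_e(x)$, where $\theta=(1-1/x)^d$. The first claim follows from
$$\frac{1+F}{1+\theta F}\leq\frac{x}{1+\theta(x-1)}\leq\tau_d.$$

Next, $1/\tau_d=\min_x\varphi(1/x)$, where $\varphi(u)=u+(1-u)^{d+1}$ is convex on $[0,1]$ and is minimized at $u^*=1-(d+1)^{-1/d}$. For $d=1$, we have $u^*=1/2$ and $\varphi(u^*)=3/4$. For $d=2$, we have $1/3<u^*<1/2$ and $\varphi(1/2)=5/8<17/27=\varphi(1/3)$. In general, $1/\tau_d\geq\varphi(u^*)=1-d(d+1)^{-1-1/d}=(1+o(1))(\ln d)/d$.\qed
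\end{proof}

The following lower bounds match Theorem \ref{thm-total-upper} exactly for $d\in\{1,2\}$, and asymptotically as $d$ grows.

\begin{theorem}\label{thm-total-lower}
(a) For every $d\geq 1$, there is a load balancing game with three players, two resources of latency $x^d$ and a boolean restricted context, which has no total $\rho$-equilibrium for $\rho<2^{d+1}/(2^d+1)$.

(b) As $d$ grows, there are congestion games of degree $d$ with symmetric boolean restricted contexts which have no total $\rho_d$-equilibrium, where $\rho_d=(1-o(1))d/\ln d$.
\end{theorem}

\section{Conclusions}

We have measured how far the existence theorem of \cite{B13} can be extended by allowing approximate equilibria. For marginal costs, giving up symmetry costs exactly a factor $2$, giving up restrictedness costs an unbounded factor, and passing to degree $d$ costs a factor between $d-O(\log d)$ and $d+1$. For restricted contexts which need not be symmetric, the threshold is exactly $d+1$, already for load balancing on identical resources.

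Some questions remain open. For symmetric restricted contexts, we do not know the exact threshold for any fixed $d\geq 2$, and our lower bounds do not apply to load balancing games. For total costs, the exact threshold is unknown for $d\geq 3$. Finally, the games of Theorem \ref{thm-main} are very large, and it would be interesting to know how many players are needed to come within $\epsilon$ of the threshold.

\section{Appendix}

\subsection{Omitted Material from Section \ref{sec-symmetric}}

{\bf Proof of Theorem \ref{thm-unrestricted}.}
Fix an integer $N>4\rho$ and a number $0<\delta<1/(\rho N)$. The players are $u,v,w_1,\ldots,w_N$, and each of them chooses a bit. For $c\in\{0,1\}$, there are resources $A_c$ and $C_c$ with latency $x$, and a resource $B_c$ with latency $\delta x$. Bit $c$ stands for the strategy $\{A_c,C_c\}$ of $u$, for $\{B_c,C_c\}$ of $v$, and for $\{A_c,B_c\}$ of each $w_k$. We set $\gamma_{uu}=\gamma_{uv}=\gamma_{vu}=1$ and $\gamma_{vw_k}=\gamma_{w_kv}=1$ for each $k$. All other entries, on or off the diagonal, are $0$.

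Suppose that a $\rho$-equilibrium exists. The marginal cost of $w_k$ is $\delta$ if her bit agrees with that of $v$, and $0$ otherwise. So every $w_k$ disagrees with $v$. If $v$ agreed with $u$, her marginal cost would be $1$, and switching would lower it to $\delta N<1/\rho$. So $v$ disagrees with $u$, and every $w_k$ agrees with $u$. Then $u$ has marginal cost $N+2>4\rho$, while switching gives her marginal cost $1+3=4$, a contradiction.\qed

\

\noindent{\bf Proof of Theorem \ref{thm-symmetric}.}
Let $h$ be the power of two with $d\leq h<2d$, and write $s=2h=2^r$. Set
$$N=h\left\lfloor\frac{d}{2\ln d}\right\rfloor,\qquad z=N-2h,$$
so that $z>0$ for large $d$. In ${\cal R}(h,z)$, each strategy of an active player has $s$ resources, each of congestion at most $N$. By (\ref{eq-growth}), they contribute at most $U=s(d+1)N^d$ to her marginal cost.

We add resources, called {\em guards}, and leave the context unchanged. Each guard can be used by three players, and the coefficients grow geometrically, as in the circuit gadgets of \cite{CGGPW20,SV08}.

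A label $\lambda\in\Z_{2s}$ which is not a multiple of $s/2$ is an odd multiple of $2^\nu$ for a unique $\nu\in\{0,\ldots,r-2\}$, called its {\em level}. For each such label, the guard $g_\lambda$, also said to have level $\nu$, is added to the strategies
$$\lambda,\qquad\lambda+s-2^\nu,\qquad\lambda+s+2^\nu,$$
which have three distinct owners. Its latency is $M_\nu(x/3)^d$, where $M_\nu=UB^{\nu+1}$ and $B=8(d+1)$. Since active players do not care about each other, a guard contributes just its latency to the marginal cost of a user. We use two facts.
\begin{itemize}
\item[(i)] In a profile $Z$, the guard $g_\lambda$ has congestion $3$ if and only if $\lambda\in Z$ and neither of $\lambda\pm2^\nu$ is in $Z$.
\item[(ii)] Every strategy contains at most two guards of each level. A strategy $\lambda$ of level $\nu$ contains no guard of level at least $\nu$ other than $g_\lambda$.
\end{itemize}
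Fact (ii) holds because, of the three labels of a guard of level $\mu$, the first has level $\mu$ and the other two are multiples of $2^{\mu+1}$. Now fix a profile $Z$.

\smallskip
\noindent{\em Case 1: some guard $g_\lambda$, of level $\nu$, has congestion $3$.} The owner of $\lambda$ has marginal cost at least $M_\nu$. Let her switch to $\lambda+s$, which also has level $\nu$. The other two labels of $g_{\lambda+s}$ are $\lambda\pm2^\nu$, so by (i) she is alone on this guard. By (ii), her new marginal cost is at most
$$3^{-d}M_\nu+2\sum_{\mu<\nu}M_\mu+U\leq 3^{-d}M_\nu+4UB^\nu=\left(3^{-d}+\frac{1}{2(d+1)}\right)M_\nu\leq\frac{M_\nu}{d+1},$$
where we used $d\geq 2$. She thus improves by a factor of at least $d+1$.

\smallskip
\noindent{\em Case 2: no guard has congestion $3$.} We first show that $Z$ is an interval. Let $\lambda$ have level $\nu$. By (i), if neither of $\lambda\pm2^\nu$ is in $Z$, then $\lambda\notin Z$. By (i) applied to $\lambda+s$, if both are in $Z$, then $\lambda\in Z$.

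List the multiples of $2^\nu$ in cyclic order, and count the consecutive pairs having exactly one element in $Z$. For $\nu=r-1$, there are four labels, and $Z$ contains one from each opposite pair, so the count is $2$. By the previous paragraph, inserting the labels of level $\nu$ between the multiples of $2^{\nu+1}$ does not change the count. So the count is $2$ for $\nu=0$ as well. As $|Z|=s$, we get $Z=I_t$ for some $t$.

Let the owner $i$ of $t+1$ switch, producing $I_{t+1}$. An interval containing a label $\lambda$ of level $\nu$ also contains one of $\lambda\pm2^\nu$, since $2^{\nu+1}<s$. So every guard has congestion at most $2$ in $I_{t+1}$, and the guards cost $i$ at most
$$2\left(\frac23\right)^d\sum_{\mu=0}^{r-2}M_\mu\leq\left(\frac23\right)^ds(d+1)B^rN^d\leq N^d.$$
The last inequality holds for large $d$, because $s<4d$ and $B^r=e^{O(\log^2d)}$.

Since $h/N\geq2(\ln d)/d$, we have $\ell(z+h)=(N-h)^d\leq N^d/d^2$. Also, $\Lambda\leq\sum_{y=1}^Ny^d\leq\frac{N^{d+1}}{d+1}+N^d$. By Lemma \ref{lem-rotation}, in the game with guards,
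\begin{align*}
m_i(I_t)&\geq\left(1-\frac{2h}{N}\right)\left(1-\frac1{d^2}\right)N^{d+1},\\
m_i(I_{t+1})&\leq\left(\frac1{d+1}+\frac1{d^2}+\frac2N\right)N^{d+1}.
\end{align*}
As $h/N=O((\log d)/d)$ and $1/N=O((\log d)/d^2)$, the ratio of these costs is at least $(d+1)\big(1-O((\log d)/d)\big)$. This exceeds $d-C\ln d$ for a suitable constant $C>0$.\qed

\subsection{Omitted Material from Section \ref{sec-complexity}}

{\bf Proof of Theorem \ref{thm-hard}(a).}
Membership in NP is clear. Take the game of Theorem \ref{thm-main} with $a=0$ and $b=1$, and delete its players one at a time until a $\rho$-equilibrium appears. This happens at the latest when one player is left. We obtain a game $Q$ and a player $p$ such that $Q$ has no $\rho$-equilibrium, while the game $Q-p$ without $p$ has one.

For each $\rho$-equilibrium of $Q-p$, consider the least marginal cost at which $p$ can join it. Let $\kappa>0$ be the largest of these values, attained at a profile $S^*$. After multiplying all the latencies of $Q$ by a positive rational, we may assume that $\rho\kappa=3^d$. These objects depend only on $d$ and $\rho$.

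We reduce from {\sc Partition into Triangles} \cite{GJ79}. Given a graph with $3k$ vertices, take a disjoint copy $Q_i$ of $Q$ for each vertex $i$, and let $p_i$ be the copy of $p$. Add $k$ {\em shared} resources with latency $x^d$, each available as a new strategy to every $p_i$. Set $\gamma_{p_ip_j}=1$ if $i$ and $j$ are distinct and non-adjacent. All other entries between different copies are $0$.

Suppose that the graph has a partition into triangles. Place each triangle on its own shared resource, and let the other players of each copy play $S^*$. The latter have the same marginal costs as in $Q-p$, so they cannot improve by more than $\rho$. Each $p_i$ has marginal cost $3^d$. She would get at least $4^d$ on another shared resource, and at least $\kappa=3^d/\rho$ inside $Q_i$. So the profile is a $\rho$-equilibrium.

Conversely, consider a $\rho$-equilibrium. Each $p_i$ uses a shared resource, since otherwise the players of $Q_i$ would form a $\rho$-equilibrium of $Q$. The other players of $Q_i$ then form a $\rho$-equilibrium of $Q-p$. So $p_i$ has a deviation of marginal cost at most $\kappa$, and her current marginal cost is at most $3^d$. Hence, every shared resource has at most three users, and therefore exactly three. By (\ref{eq-marginal}), none of them cares about either of the other two, so they form a triangle.\qed

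\

\noindent{\bf Proof of Theorem \ref{thm-hard}(b).}
Now let $Q$ be the unmodified game of Theorem \ref{thm-main} with $a=0$ and $b=1$, and let $n_0$ be its number of players. By (\ref{eq-growth}), marginal costs in $Q$ are at most $K=(d+1)n_0^d$, even if some players are absent. Fix an integer $N>\rho K$.

We reduce from {\sc 3Sat}. Take a disjoint copy of $Q$ for each clause. For each player of the copy and each literal of the clause, create an {\em exit} resource with latency $x^d$, and give it to that player as a new singleton strategy.

For each variable, add a {\em leader} and $N$ {\em followers}, each having one strategy for each truth value $c\in\{0,1\}$. Strategy $c$ of a follower $f$ consists of a new resource $r_{f,c}$ with latency $Wx^d$, and of all exits whose literal is made false by giving the variable value $c$. Strategy $c$ of the leader consists of the resources $r_{f,1-c}$ of her $N$ followers. All new entries of $\Gamma$ are $1$ on the diagonal and $0$ elsewhere.

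If there are $k$ exits, they cost a follower at most $D=k(N+1)^d$. Since $2^d\geq d+1>\rho$, we can choose an integer $W=O(D)$ with $2^dW>\rho(W+D)$. A follower pays at most $W+D$ if she agrees with her leader, and at least $2^dW$ otherwise.

Suppose that the formula is satisfiable. Let leaders and followers play a satisfying assignment, and let each player of each copy take the exit of a true literal. The players on the exits have marginal cost $1$, the least possible. No follower gains by switching, and a leader would raise her cost from $NW$ to $2^dNW$. So this profile is an exact equilibrium.

Conversely, in a $\rho$-equilibrium all followers agree with their leaders, which defines an assignment. Suppose that it falsifies a clause. Then every exit of that clause is used by $N$ followers. A player of the corresponding copy would pay more than $\rho K$ on an exit, and at most $K$ inside the copy. So all these players stay inside the copy and form a $\rho$-equilibrium of $Q$, which is impossible.\qed

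\subsection{Omitted Material from Section \ref{sec-total}}

{\bf Proof of Theorem \ref{thm-total-lower}.}
(a) Index the players by $\Z_3$ and let each of them choose either resource. Set $\gamma_{ii}=\gamma_{i,i+1}=1$ and $\gamma_{i,i+2}=0$. In every profile, some player $i$ shares her resource with $i+1$, so her total cost is at least $2\cdot2^d$. After she switches, one of $i$ and $i+1$ is alone and the other is with $i+2$. So her total cost becomes $2^d+1$.

(b) Consider ${\cal R}(1,z)$, where $N=\lfloor d/\ln d\rfloor$, $z=N-2$ and $d$ is large. Every profile is an interval, so by rotational symmetry it suffices to consider $I_0$. Let $i$ own the labels $1$ and $3$. Besides herself, she cares only about the dummies of $e_0$ and $e_2$.

In $I_0$, she uses $e_0$, which has congestion $N$, so $\widehat c_i(I_0)\geq(N-1)N^d$. In $I_1$, she uses $e_1$ and $e_2$. Resource $e_1$ has congestion $N$, while $e_0$ and $e_2$ have congestion $N-1$. Since $(1-1/N)^d\leq e^{-d/N}\leq1/d$, we get
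$$\widehat c_i(I_1)=N^d+(2z+1)(N-1)^d\leq\left(1+\frac{2N}{d}\right)N^d.$$
So she improves by a factor of at least $\frac{N-1}{1+2N/d}=(1-o(1))\frac{d}{\ln d}$.\qed

\end{document}
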